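\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Stochastic Bandits with Graph-based Contexts:\\
Near-Optimal Regret, Additive in Arms and Cutsize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic contextual bandits in which the contexts are the
vertices of a known graph, and vertices with the same hidden label have
the same reward distributions.  For lines and trees with $f$ cut edges,
$K$ arms and $T$ rounds, Fakcharoenphol and Prompak proved a regret
bound of $\tilde O(T^{2/3}K^{1/3}f^{1/3})$.  Exponential weights tuned
with $f$ give $\tilde O(\sqrt{KfT})$.  We present an efficient algorithm
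with regret $\tilde O(\sqrt{m(K+f)T})$, where $m$ is the number of
distinct best arms.  Since $m$ is at most the number of labels, the
product $Kf$ becomes a sum when there are few labels.  The algorithm
knows neither $f$ nor $m$, needs no gap assumption, and works for every
context sequence fixed in advance.  The bound is optimal up to
logarithmic factors for every $m\ge2$.  On general graphs, $f$ is
replaced by the total effective resistance of the cut edges.
\end{abstract}

\section{Introduction}

A service that recommends items to the members of a social network
usually has a large catalog but only a few types of users.  Friends tend
to have the same type, although a single type may be scattered over many
parts of the network.  Once a good item for a type has been found in one
part, the service should not have to search the whole catalog again in
the others.

Fakcharoenphol and Prompak~\cite{FP23} model this situation as a bandit
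problem on an $n$-vertex graph whose vertices carry hidden labels.  In
each of $T$ rounds the learner is shown a vertex and plays one of $K$
arms.  It receives a reward in $[0,1]$ whose distribution depends only
on the arm and the label.  The \emph{cutsize} $f$ is the number of edges
that join different labels.  Their main theorem is a regret bound of
$\tilde O(T^{2/3}K^{1/3}f^{1/3})$ for lines and trees.  The best bound
we know in terms of the cutsize is $\tilde O(\sqrt{KfT})$, which is
attained efficiently by Herbster, Pasteris, Vitale, and
Pontil~\cite{HPVP21}.  Both results tune a parameter using the cutsize,
and both pay for a search through all $K$ arms at every cut edge.

We show that neither is necessary.  Let $m$ be the smallest size of a
set of arms that contains a best arm for every vertex.  Our main result,
for line graphs and trees, is as follows.

\begin{theorem}\label{thm:main}
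On a line graph or a tree with $n$ vertices, there is an algorithm that
is given neither $f$ nor $m$ and has pseudo-regret
\[
O\Big(\sqrt{m(K+f)T}\,\log^{12}(nKT)\Big)
\]
on every fixed sequence of $T$ contexts.  It takes $\tilde O(K)$ time
per round.
\end{theorem}

Because $m\le\min\{K,f+1\}$, we always have $m(K+f)\le2K(f+1)$.  The
theorem therefore gives $\tilde O(\sqrt{K(f+1)T})$ without knowledge of
$f$.  Up to logarithms, it improves on that rate by a factor of
$\sqrt{\min\{K,f+1\}/m}$.  For example, with two labels and
$K=f=\sqrt T$, both earlier bounds are linear in $T$, while ours is
$\tilde O(T^{3/4})$.  Theorem~\ref{thm:lower} gives a matching lower
bound.

Two qualifications apply.  First, we have not optimized the logarithmic
factors, which are much larger than those in~\cite{HPVP21}.  Second, the
context sequence may be arbitrary, but it may not react to the learner.
The argument of~\cite{FP23} does not need this restriction.
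Theorem~\ref{thm:adaptive} shows that Theorem~\ref{thm:main} is false
without it.

The algorithm runs exponential weights on a small, growing set of
candidate arms.  Candidates come from an urn.  Arms drawn from the urn
are tested against the learner, and the winner of a test gets one more
ball.  An arm that is best in many places thus gets drawn more and more
often, although we never identify these places.  Other urns detect when
the current guesses of $m$ and $f$ are too small.

Section~\ref{sect:prelim} fixes the setting.  Section~\ref{sect:line}
presents the algorithm for line graphs, its analysis, and the lower
bounds.  Section~\ref{sect:general} treats trees and general graphs.
Earlier work, including the ideas we borrow, is discussed in
Section~\ref{sect:related}.

\section{Preliminaries}\label{sect:prelim}

\subsection{Settings}

The learner knows a connected graph $G=(S,E)$ with $n$ vertices, the
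number of arms $K\ge2$, and the horizon $T$.  Each vertex $c$ has an
unknown label $y(c)$.  Each pair of a label and an arm has an unknown
reward distribution on $[0,1]$.  An edge $(u,v)$ is a \emph{cut edge} if
$y(u)\ne y(v)$, and $f$ is the number of cut edges.

A sequence of contexts $s_1,\dots,s_T\in S$ is fixed before play.  In
round $t$ the learner sees $s_t$ and plays an arm $I_t$.  It then
observes a reward $X_t$, drawn independently from the distribution for
$y(s_t)$ and $I_t$.  Let $\mu_t(a)$ be the mean reward of arm $a$ at
$s_t$, let $\mu_t^*=\max_a\mu_t(a)$, and let $\ell_t(a)=1-\mu_t(a)$.
The pseudo-regret is
\[
\E\sum_{t=1}^T\big(\mu_t^*-\mu_t(I_t)\big).
\]
The \emph{gap} of an arm at a vertex is the best mean there minus the
mean of that arm.  We fix a smallest set $A^*$ that contains an arm of
gap zero for every vertex, and put $m=|A^*|$.  Best arms need not be
unique.

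\subsection{Standard tools}

We use Freedman's inequality~\cite{Fre75} in the following form.
Suppose that a martingale starts at $0$, has increments bounded by $b$
in absolute value, and has total conditional variance at most $v$.  Then
its absolute value ever reaches $x$ with probability at most
$2\exp(-x^2/(2v+2bx/3))$.  We also use the following well-known bounds.

\begin{lemma}\label{lem:count}
Let $Y_1,Y_2,\dots$ be a finite adapted sequence of indicators, and let
$q_i$ be the conditional mean of $Y_i$ given the past.  For $\lambda>0$,
each of the inequalities
\[
\sum_iY_i\le2\sum_iq_i+\lambda,\qquad\sum_iq_i\le2\sum_iY_i+2\lambda
\]
fails with probability at most $e^{-\lambda}$.
\end{lemma}
\begin{proof}
The conditional means of $e^{Y_i}$ and $e^{-Y_i}$ are at most $e^{2q_i}$
and $e^{-q_i/2}$.  Apply Markov's inequality to $\exp\sum_i(Y_i-2q_i)$
and to $\exp\sum_i(q_i/2-Y_i)$.
\end{proof}

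The lower bound uses the classical hard instance for multi-armed
bandits.

\begin{theorem}[{\cite[Theorem 5.1 and its proof]{ACFS02}}]\label{thm:mab}
There is a constant $c>0$ such that for all $q\ge2$ and $\tau\ge1$, some
$\delta\in(0,1/4]$ has the following property.  Suppose that one of $q$
Bernoulli arms, chosen uniformly, has mean $1/2+\delta$ and the others
have mean $1/2$.  Then every algorithm has expected pseudo-regret at
least $c\min\{\tau,\sqrt{q\tau}\}$ over $\tau$ rounds.
\end{theorem}

\section{An algorithm for line graphs and its analysis}\label{sect:line}

Let the vertices be $1,\dots,n$ in order.  By appending unused vertices
with the last label, we may assume that $n$ is a power of two.  Repeated
halving of the line gives $2n-1$ \emph{dyadic intervals} on $1+\log_2n$
\emph{levels}.  Put
\[
\lambda=\lceil c_0\ln(nKT)\rceil,\qquad\kappa=400\lambda^4,\qquad
\theta=280\lambda^4\kappa,
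\]
where $c_0$ is a sufficiently large absolute constant.

\paragraph{Epochs.}
Let $N\ge8\lambda K$ be a power of two.  A power of two $M\ge1$ is
\emph{admissible} for $N$ if $M\le\min\{2K,\sqrt N\}$.  The algorithm
runs one \emph{epoch} for each pair $(N,M_0)$ with $M_0$ admissible, in
lexicographic order, and starts afresh each time.  One should think of
$N$ as a guess of $m(K+f)$ and of $M_0$ as a guess of $m$.  Let
\[
R=\sqrt{\theta NT}.
\]
If a pair with $R>T$ is reached, the algorithm plays arbitrarily in all
remaining rounds.  So we assume $R\le T$, that is, $\theta N\le T$.

An epoch has a \emph{main learner} and several \emph{scouts}.  One
scout, the \emph{supplier}, has size $M_0$ and provides arms to the main
learner.  In addition, for each admissible $M$ there is a scout of size
$M$, called a \emph{monitor}.  A scout of size $M$ uses the parameters
\[
F=N/M,\qquad\beta=F/M,\qquad\Gamma=R/F,\qquad d=2\kappa M,\qquad
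\gamma=\frac1{2\lambda^3d}.
\]
It works at \emph{scales} $j=0,\dots,J$, with
\[
\epsilon_j=2^{-j},\qquad D_j=\theta M4^j,\qquad h_j=\epsilon_jD_j,\qquad
p_j=h_j/\Gamma,
\]
where $J$ is the largest integer such that $D_J\le T/F$.  We have
$J\ge0$ because $\theta N\le T$.  Direct substitution gives
\begin{equation}\label{eq:par}
h_j^2=D_0D_j,\qquad R\Gamma=D_0T,\qquad h_j\le\Gamma,\qquad
\epsilon_J\le2R/T,\qquad\gamma D_0=70\lambda.
\end{equation}
The numbers of scouts, levels and scales are each at most $\lambda$.
There are at most $\lambda^2$ epochs.

\paragraph{Urns and windows.}
Each scout has an urn with $2\kappa F$ positions.  A position is either
empty or holds a ball whose color is an arm.  At the start of the epoch
the scout picks a uniformly random set of $\min\{F,K\}$ arms, called its
\emph{seeds}, and inserts one ball for each.  Balls are never removed.

The \emph{stream} of a dyadic interval $C$ is the sequence of rounds
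with $s_t\in C$, counted from the start of the epoch.  At each scale
$j$, the scout cuts each stream into consecutive \emph{windows} of $D_j$
rounds.  A window is \emph{eligible} unless it is the first of its scale
in its stream.

When an eligible window begins, it is \emph{audited} with probability
$p_j$.  In that case the scout draws $d$ positions of its urn, uniformly
and independently.  If the $i$th draw finds a ball, the window gets an
$i$th \emph{probe}, whose arm is the color of that ball.  A new probe is
\emph{live} and has score $0$.

\paragraph{Playing.}
In round $t$ the main learner proposes a distribution $x_t$ on the arms.
We then draw an independent random \emph{slot} $\sigma_t$.  The
\emph{main} slot has probability $1/2$.  For each scout, level, scale
and $i\le d$ there is a slot of probability $\gamma$.  These slots have
total probability at most $1/2$, and the rest goes to an idle slot.

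A scout, a level and a scale determine one window containing $t$.  If
$\sigma_t$ is the slot of a live probe of such a window, we play the arm
of that probe.  In every other case we draw $I_t$ from $x_t$.

\paragraph{Scores and alarms.}
After $X_t$ is observed, every live probe of a window containing $t$
adds
\begin{equation}\label{eq:score}
\gamma^{-1}X_t\one\{\sigma_t\text{ is its slot}\}
-2X_t\one\{\sigma_t\text{ is main}\}
\end{equation}
to its score.  When the score of a probe of scale $j$ falls below
$-2h_j$, the probe is \emph{retired}: it is no longer live, and its
score is frozen.

An eligible window is \emph{closed} at the end of its $D_j$th round.
Windows that end in the same round are closed in a fixed order.  If some
probe of the window then has score at least $h_j$, the scout raises an
\emph{alarm}.  It adds one ball to its urn, colored with the arm of a
probe of highest score.

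The epoch ends after the first round in which some scout has raised at
least $\kappa F$ alarms in total, for its own $F$.  A scout raises at
most $\lambda^2$ alarms per round.  So its urn never needs more than
$F+\kappa F+\lambda^2\le2\kappa F$ positions.

\paragraph{The main learner.}
In this paragraph the parameters are those of the supplier, and
$\eta=1/\Gamma$.  Every ball inserted into the supplier's urn, including
the initial ones, is \emph{marked} independently with probability
$\min\{1,2\lambda/\beta\}$.  The candidate set $W_t$ consists of arm $1$
and the colors of the marked balls present at the start of round $t$.

Each pair $(C,a)$ of a dyadic interval and an arm has a weight,
initially $1$.  The pair is \emph{awake} in round $t$ if $s_t\in C$ and
$a\in W_t$.  We take $x_t(a)$ proportional to the total weight of the
awake pairs with arm $a$.  After playing, we set
\[
\hat\ell_t(a)=\frac{(1-X_t)\one\{\sigma_t\text{ is main},\,I_t=a\}}
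{x_t(a)/2+\eta},\qquad
\phi_t=-\frac1\eta\ln\sum_ax_t(a)e^{-\eta\hat\ell_t(a)},
\]
and multiply the weight of each awake pair $(C,a)$ by
$\exp(\eta(\phi_t-\hat\ell_t(a)))$.

A round touches $\tilde O(K)$ weights and probes.  With lazy
initialization, it takes $\tilde O(K)$ time.

\subsection{Analysis of the pseudo-regret}\label{sect:analysis}

We show that an epoch with large enough guesses lasts until round $T$
(Lemma~\ref{lem:right}), and that no epoch incurs much regret before it
ends (Lemma~\ref{lem:any}).  Until the proof of
Theorem~\ref{thm:line}, we fix an epoch and condition on everything
before it.  Sums over $t$ range over the rounds of this epoch.  Let
\[
\Delta_t=\mu_t^*-\ip{x_t}{\mu_t}\in[0,1].
\]
For a window $V$, let $\Delta(V)$ be the sum of $\Delta_t$ over the
rounds of $V$ in the epoch.

\paragraph{Pieces.}
A \emph{piece} is a maximal dyadic interval that contains no cut edge.
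The pieces partition the line.  They are the leaves of a binary tree
whose internal nodes are the dyadic intervals that contain a cut edge.
Hence their number $k$ satisfies
\[
k\le1+f\log_2n.
\]
Assign each piece to one of its best arms in $A^*$.  Let $k_a$ be the
number of pieces assigned to $a$, and let $T_a$ be the number of rounds
among $1,\dots,T$ whose context lies in these pieces.

Let $V$ be a window of scale $j$ in the stream of a piece.  An arm is
\emph{near-best} for $V$ if its gap on the piece is at most
$\epsilon_j$.  We call $V$ \emph{heavy} if $\Delta(V)>3h_j$.  We call
$V$ \emph{crowded} if, when it begins, the urn of its scout holds at
least $\beta/2$ balls of near-best colors.  Note that in each stream and
scale, at most two windows that meet the epoch fail to be closed, namely
the first and the last.

\paragraph{Independence.}
Since the contexts are fixed, the windows (continued to round $T$) are
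deterministic sets of rounds, and their closing order is deterministic.
Generate the randomness of the epoch in advance, as the following
independent items:
\begin{itemize}
\item for each round, a reward for each arm, the slot, and a random
number for sampling from $x_t$;
\item the seeds of each scout, and the marks;
\item for each eligible window, a \emph{ticket}, consisting of its audit
coin and its $d$ positions.
\end{itemize}
By the \emph{state} we mean the urns, the candidate set, the weights,
and whether the epoch has ended.  The ticket of $V$ affects the play
only in the slots of $V$.  Rewards seen in these slots enter only the
scores of $V$, and these scores do not affect the state until $V$ is
closed.  So the history of the state up to the moment before $V$ is
closed is a function of the non-ticket items and the tickets of the
windows that precede $V$ in closing order.  This history determines
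whether $V$ gets closed, the value $\Delta(V)$, and the urn from which
$V$ drew.

Consequently, Lemma~\ref{lem:count} applies to indicators indexed by the
windows in closing order, provided that the indicator of $V$ depends
only on this history and on the ticket of $V$.  Its conditional mean is
obtained by averaging over that ticket alone.  The indicator is taken to
be zero if $V$ is not closed.

\paragraph{Failure events.}
Each application of a concentration bound below fails with probability
at most $2e^{-\lambda}$.  The number of applications, over all epochs,
is bounded by a polynomial in $nKT$.  Since $\theta N\le T$, this
polynomial does not depend on $c_0$.  We choose $c_0$ so that the total
failure probability is at most $1/T$.  The lemmas below are asserted on
the event that no application fails; no conditional mean is conditioned
on this event.

\medskip
We first describe what an audit reveals.

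\begin{lemma}\label{lem:audit}
Let $V$ be an audited window of scale $j$.  At all times, the score of a
probe of $V$ with arm $a$ is within $h_j/4$ of the sum of
$\mu_t(a)-\ip{x_t}{\mu_t}$ over the rounds of $V$ in which it has been
live.  If $V$ is closed, then the following also hold.
\begin{enumerate}
\item[(a)] If $V$ raises an alarm, then $\Delta(V)\ge h_j/2$.
\item[(b)] If $V$ is a heavy window of a piece and has a near-best
probe, then it raises an alarm.
\item[(c)] If moreover this is its only near-best probe, and its arm $a$
has gap zero, then the new ball has color $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the past, the increment~\eqref{eq:score} has mean
$\mu_t(a)-\ip{x_t}{\mu_t}$ and second moment at most
$1/\gamma+2\le2/\gamma$.  It differs from its mean by at most
$2/\gamma$.  In Freedman's inequality with $x=h_j/4$, the exponent is
therefore at least
\[
\frac{h_j^2/16}{4D_j/\gamma+h_j/(3\gamma)}\ge\frac{3\gamma D_0}{208}
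\ge\lambda
\]
in absolute value.  This proves the first claim.  Part~(a) follows
because $\mu_t(a)-\ip{x_t}{\mu_t}\le\Delta_t$.

For a near-best arm $a$ we have
$\mu_t(a)-\ip{x_t}{\mu_t}\ge\Delta_t-\epsilon_j$.  So its score stays at
least $-5h_j/4$, the probe is never retired, and its final score is at
least $\Delta(V)-5h_j/4>h_j$.  This proves~(b).

In~(c), the probe with arm $a$ ends with score at least
$\Delta(V)-h_j/4$.  Every other probe is retired or ends with score at
most $\Delta(V)-3h_j/4$.
\end{proof}

Audits are cheap, even in intervals that contain cut edges.  Let $r_t$
be the conditional mean of $\mu_t^*-\mu_t(I_t)$ just before the slot
$\sigma_t$ is drawn.

\begin{lemma}\label{lem:cost}
$\sum_tr_t\le\sum_t\Delta_t+5\lambda R$.
\end{lemma}
\begin{proof}
The difference $r_t-\Delta_t$ is the sum of
$\gamma(\ip{x_t}{\mu_t}-\mu_t(a))$ over the live probes of the windows
containing $t$, where $a$ is the arm of the probe.  No score falls below
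$-2h_j-2$.  By Lemma~\ref{lem:audit}, one probe therefore contributes at
most $3\gamma h_j$ in total, and one audited window contributes at most
$3h_j/(2\lambda^3)$.

Fix a scout, a level and a scale.  Each eligible window follows a full
window of its stream, so there are at most $T/D_j$ eligible windows.  By
Lemma~\ref{lem:count} for their independent coins, at most
$2p_jT/D_j+\lambda$ of them are audited.  By~\eqref{eq:par}, we have
$h_jp_jT/D_j=R$ and $h_j\le R$.  Summing over the at most $\lambda^3$
choices gives at most $\frac32(2+\lambda)R\le5\lambda R$.
\end{proof}

The next lemma is the key step.  As long as an arm is needed and is rare
in the urn, its number of balls grows geometrically.

\begin{lemma}\label{lem:growth}
Fix a scout, a scale $j$, and an arm $a\in A^*$ that is a seed of this
scout.  Among the windows of scale $j$ of the pieces assigned to $a$, at
most
\[
\lambda k_a+12\lambda\beta/p_j
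\]
are closed, heavy and not crowded.
\end{lemma}
\begin{proof}
Let $b$ be the current number of balls of color $a$, and call
$\lfloor\log_2b\rfloor$ the \emph{phase}.  The phase never decreases.
It takes at most $\lambda$ values, since $1\le b\le2\kappa F\le T$.  The
windows of one stream and scale do not overlap in time.  So for at most
$\lambda k_a$ windows does the phase at the beginning differ from the
phase just before closing.

Among the other windows to be counted, let $n_r$ be the number with
phase $r$.  Call such a window \emph{lucky} if it is audited, exactly
one of its draws finds a near-best ball, and that ball has color $a$.
Let $b'<\beta/2$ be the number of near-best balls when the window
begins.  Since $d/(2\kappa F)=1/\beta$, the window is lucky with
conditional probability
\[
p_j\,\frac{db}{2\kappa F}\Big(1-\frac{b'}{2\kappa F}\Big)^{d-1}
\ge p_j\,\frac b\beta\Big(1-\frac{b'}\beta\Big)
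\ge\frac{p_j2^r}{2\beta}.
\]
By Lemma~\ref{lem:audit}(c), a lucky window adds a ball of color $a$.
Hence phase $r$ has at most $2^r$ lucky windows.  Lemma~\ref{lem:count}
now gives $n_rp_j2^r/(2\beta)\le2^{r+1}+2\lambda$, that is,
$n_r\le(4\beta/p_j)(1+\lambda2^{-r})$.  The sum over the phases is at
most $12\lambda\beta/p_j$.
\end{proof}

We turn to the main learner.  Parts (b) and (c) below follow the
standard analyses of specialists~\cite{FSSW97} and of implicit
exploration~\cite{Neu15}.

\begin{lemma}\label{lem:learner}
With the parameters of the supplier, the following hold.
\begin{enumerate}
\item[(a)] If a crowded window of the supplier begins in round $t$, then
$W_t$ contains an arm that is near-best for it.
\item[(b)] For every pair $(C,a)$ and every initial segment $P$ of the
rounds in which it is awake,
$\sum_{t\in P}(\phi_t-\ell_t(a))\le2\lambda\Gamma$.
\item[(c)] $\sum_t(\ip{x_t}{\ell_t}-\phi_t)\le2R$.
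\end{enumerate}
\end{lemma}
\begin{proof}
(a) A piece and a scale determine the set of near-best arms.  The mark
of a ball is independent of everything up to the choice of its color.
So the probability that $\lceil\beta/2\rceil$ balls with colors in this
set are inserted before any of them is marked is at most $e^{-\lambda}$.

(b) The update preserves the total weight, which is at most
$2nK\le e^\lambda$.  The weight of $(C,a)$ is at most this total, so
$\sum_{t\in P}(\phi_t-\hat\ell_t(a))\le\lambda/\eta$.

Write $\E_t$ for the conditional mean before $\sigma_t$ is drawn.  For
$z\in[0,1]$ and $q>0$ we have
\[
\frac{\eta z}{q+\eta}\le\frac{\eta z}{q+\eta z}
\le\ln\Big(1+\frac{\eta z}q\Big).
\]
Taking $z=1-X_t$ and $q=x_t(a)/2$ gives
$\E_te^{\eta\hat\ell_t(a)}\le1+\eta\ell_t(a)\le e^{\eta\ell_t(a)}$.  By
the maximal inequality for nonnegative supermartingales,
$\sum_{t\in P}(\hat\ell_t(a)-\ell_t(a))\le\lambda/\eta$ for all $P$ at
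once.  Add the two bounds.

(c) By Lemma~\ref{lem:count},
$|W_t|\le1+8\kappa\lambda M_0+\lambda\le D_0/3$.  From
$e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $\ln z\le z-1$, we get
$\phi_t\ge\ip{x_t}{\hat\ell_t}-\frac\eta2\ip{x_t}{\hat\ell_t^2}$.  The
definition of $\hat\ell_t$ gives
\[
\E_t\ip{x_t}{\hat\ell_t}\ge\ip{x_t}{\ell_t}-2\eta|W_t|,\qquad
\E_t\ip{x_t}{\hat\ell_t^2}\le2|W_t|.
\]
Hence
$\sum_t(\ip{x_t}{\ell_t}-\E_t\phi_t)\le3\eta\sum_t|W_t|\le\eta D_0T=R$.
By Jensen's inequality, $0\le\phi_t\le\ip{x_t}{\hat\ell_t}\le2$.  The
Azuma--Hoeffding inequality then gives
$\sum_t(\E_t\phi_t-\phi_t)\le\sqrt{2\lambda T}\le R$.
\end{proof}

\begin{lemma}\label{lem:right}
If $M_0\ge m$ and $N/M_0\ge K+k$, then the epoch lasts until round $T$.
\end{lemma}
\begin{proof}
We first bound $\sum_t\Delta_t$, using the parameters of the supplier.
Every arm is one of its seeds.  Also $k\Gamma\le R$ and $m\beta\le F$.

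Let $g_t$ be the smallest gap at $s_t$ of an arm in $W_t$.  Then
$\Delta_t\ge g_t$.  Let $L_j$ be the number of rounds with
$g_t>3\epsilon_j$.  Since $W_t$ only grows, these rounds form an initial
segment of the stream of each piece.  A closed window of scale $j$
inside this segment is heavy.  By Lemma~\ref{lem:learner}(a), it is not
crowded.  Such windows cover all but at most $2D_j$ rounds of the
segment.  Summing Lemma~\ref{lem:growth} over $a\in A^*$ gives
\begin{equation}\label{eq:L}
\epsilon_jL_j\le h_j\big((\lambda+2)k+12\lambda m\beta/p_j\big)
\le14\lambda R.
\end{equation}

The \emph{grade} of an arm on a piece is the largest $j\le J$ such that
its gap there is at most $3\epsilon_j$.  Let $u_t$ be an arm of $W_t$
with the highest grade on the piece containing $s_t$.  Break ties by
earlier entry into the candidate set, and then by index.  If $u_t$ has
grade $j-1<J$, then its gap is at most $6\epsilon_j$, and
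$g_t>3\epsilon_j$.  So by~\eqref{eq:par} and~\eqref{eq:L},
\[
\sum_t\big(\mu_t^*-\mu_t(u_t)\big)
\le3\epsilon_JT+6\sum_{j=1}^J\epsilon_jL_j\le6R+84\lambda^2R.
\]
On a piece $C$, the arm $u_t$ changes only when an arm of higher grade
enters the candidate set.  Thus it takes at most $\lambda$ values.  For
each value $a$, the rounds of $C$ with $u_t=a$ form an initial segment
of the rounds in which $(C,a)$ is awake.  Parts (b) and (c) of
Lemma~\ref{lem:learner} give
\[
\sum_t\big(\ip{x_t}{\ell_t}-\ell_t(u_t)\big)
\le\lambda k\cdot2\lambda\Gamma+2R\le2\lambda^2R+2R.
\]
Adding the last two displays, we obtain $\sum_t\Delta_t\le90\lambda^2R$.

Now take any scout, with its own parameters.  Consider the indicators of
the events that a window $V$, of scale $j$, is closed and audited and
has $\Delta(V)\ge h_j/2$.  The conditional mean for $V$ is at most
$2\Delta(V)/\Gamma$.  Each round lies in at most $\lambda^2$ windows of
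the scout, so these means sum to at most
$180\lambda^4R/\Gamma=180\lambda^4F$.  By Lemmas~\ref{lem:count}
and~\ref{lem:audit}(a), the scout raises at most
$360\lambda^4F+\lambda<\kappa F$ alarms.  Hence no scout ends the epoch.
\end{proof}

From now on the guesses are arbitrary.  For $a\in A^*$, let $\rho_a$ be
the sum of $\Delta_t$ over the rounds whose context lies in a piece
assigned to $a$.  A scout of size $M$ controls this quantity for any $M$
of its seeds.

\begin{lemma}\label{lem:monitor}
For every scout of size $M$ and every set $A\subseteq A^*$ of at most
$M$ of its seeds,
\[
\sum_{a\in A}\Big(\rho_a-48\lambda\sqrt{\theta Mk_aT_a}\Big)
\le100\kappa R.
\]
\end{lemma}
\begin{proof}
Let $e_{a,j}$ be the number of closed, heavy and crowded windows of
scale $j$ of the pieces assigned to $a$.  Each of them is audited and
gets a near-best probe with conditional probability at least
$p_j(1-e^{-1/2})\ge p_j/3$.  It then raises an alarm, by
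Lemma~\ref{lem:audit}(b).  The scout raises at most $2\kappa F$ alarms.
So Lemma~\ref{lem:count} gives
$\sum_{a,j}p_je_{a,j}/3\le4\kappa F+2\lambda\le5\kappa F$, and hence
\begin{equation}\label{eq:crowded}
\sum_{a\in A^*}\sum_jh_je_{a,j}\le15\kappa R.
\end{equation}

Fix $a\in A$ and put $B_a=\sqrt{D_0k_aT_a}$, recalling that
$D_0=\theta M$.  We claim that
\begin{equation}\label{eq:rho}
\rho_a\le\frac{12RT_a}T+48\lambda B_a+\frac{72\lambda^2R}M
+6\sum_jh_je_{a,j}.
\end{equation}
If $T_a<k_aD_0$, then $\rho_a\le T_a\le B_a$ and the claim holds.
Otherwise let $i\le J$ be the largest scale with $D_i\le T_a/k_a$.

The windows of a stream are nested: one of scale $j$ consists of at most
four of scale $j-1$.  No window of scale $0$ is heavy.  Start from the
windows of scale $i$ of the pieces assigned to $a$, and split heavy
windows until none is left.  This partitions the rounds counted in
$\rho_a$ into windows that are not heavy.

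At most $T_a/D_i+k_a\le2T_a/D_i$ of these have scale $i$, and they
contribute at most $6\epsilon_iT_a$.  Either $i=J$ and
$\epsilon_i\le2R/T$, or $D_i>T_a/(4k_a)$ and $\epsilon_iT_a\le2B_a$.  So
this contribution is at most $12RT_a/T+12B_a$.

Every other window of the partition is a child of a heavy window.  The
children of a heavy window of scale $j$ that belong to the partition
contribute at most $4\cdot3h_{j-1}=6h_j$.  By Lemma~\ref{lem:growth},
and counting the windows that are not closed, the number of heavy
windows of scale $j$ is at most
$(\lambda+2)k_a+12\lambda\beta/p_j+e_{a,j}$.  We also have
\[
k_a\sum_{j\le i}h_j\le2k_ah_i\le2B_a,\qquad
h_j\beta/p_j=\beta\Gamma=R/M.
\]
This proves~\eqref{eq:rho}, since $12+12(\lambda+2)\le48\lambda$.

Finally, sum~\eqref{eq:rho} over $a\in A$ and use~\eqref{eq:crowded}.
The terms other than $48\lambda B_a$ add up to at most
$12R+72\lambda^2R+90\kappa R\le100\kappa R$.
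\end{proof}

When $N$ is too small, a single monitor may see only part of $A^*$.
However, its seeds are a random sample that the main learner never sees.
This allows us to combine the monitors of all sizes.

\begin{lemma}\label{lem:any}
In every epoch,
\[
\sum_t\Delta_t\le200\kappa\lambda R+600\kappa\sqrt{\theta mKT}
+48\lambda\sqrt{\theta mkT}.
\]
\end{lemma}
\begin{proof}
The monitors affect the main learner and the supplier only by ending the
epoch.  Consider the \emph{reference run}, in which the main learner and
the supplier use the same random items but the alarms of the monitors
are ignored.  This run is independent of the seeds of the monitors, and
it agrees with the actual epoch until the latter ends.

For a round $t$ of the reference run, let $\rho_a(t)$ be the value of
$\rho_a$ accumulated up to $t$, and let
\[
Y_a(t)=\rho_a(t)-48\lambda\sqrt{\theta mk_aT_a}.
\]
For $1\le i\le m$, let $A_i(t)$ consist of the $i$ arms of $A^*$ with
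the largest $Y_a(t)$, with ties broken by index.  Let $M_i$ be the
largest power of two that is at most $\min\{i,\sqrt{iN/(2K)}\}$.  It is
admissible because $i\le K$.

We claim that the monitor of size $M_i$ has at least $M_i$ seeds in
$A_i(t)$.  If $N/M_i\ge K$, then all arms are seeds and the claim is
clear.  Otherwise, given the reference run, the number of such seeds is
hypergeometric with mean
\[
\frac{iN}{M_iK}\ge\max\{2M_i,8\lambda\}.
\]
The Chernoff bound holds for sampling without replacement~\cite{Hoe63}.
So this number is less than half its mean with probability at most
$e^{-\lambda}$.  We apply this bound for all $t$ and $i$.

Now let $t$ be the last round of the actual epoch, and let $Y_{(i)}$ be
the $i$th largest of the values $Y_a(t)$.  Apply Lemma~\ref{lem:monitor}
to $M_i$ seeds in $A_i(t)$.  Since $M_i\le m$, it gives
$M_iY_{(i)}\le100\kappa R$.  Moreover,
\[
\sum_{i=1}^m\frac1{M_i}
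\le\sum_{i=1}^m\Big(\frac2i+2\sqrt{\frac{2K}{iN}}\Big)
\le2\lambda+6\sqrt{\frac{mK}N}.
\]
Therefore $\sum_aY_a(t)\le200\kappa\lambda R+600\kappa\sqrt{\theta mKT}$.
The lemma follows, because $\sum_a\sqrt{k_aT_a}\le\sqrt{kT}$ by the
Cauchy--Schwarz inequality.
\end{proof}

We can now prove Theorem~\ref{thm:main} for line graphs.

\begin{theorem}\label{thm:line}
On a line graph, the algorithm has pseudo-regret
$O(\sqrt{m(K+f)T}\log^{12}(nKT))$.
\end{theorem}
\begin{proof}
Let $M^*$ and $F^*$ be the smallest powers of two with $M^*\ge m$ and
$F^*\ge8\lambda K+k$.  Put $N^*=M^*F^*$ and $R^*=\sqrt{\theta N^*T}$.
Then $M^*$ is admissible for $N^*$, and $N^*=O(\lambda m(K+f))$.

If $R^*>T$, the regret is at most $R^*$.  Otherwise, suppose that no
concentration bound fails.  By Lemma~\ref{lem:right}, no epoch after
$(N^*,M^*)$ is started.  Since $mK\le N^*$ and $mk\le N^*$,
Lemmas~\ref{lem:cost} and~\ref{lem:any} show that each of the at most
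$\lambda^2$ epochs contributes $O(\kappa\lambda R^*)$ to
$\sum_{t=1}^Tr_t$.

The pseudo-regret equals $\E\sum_{t=1}^Tr_t$, and failures contribute at
most $1$ to it.  In both cases it is therefore
\[
O(\kappa\lambda^3R^*)=O\big(\lambda^{11}\sqrt{N^*T}\big)
=O\big(\lambda^{12}\sqrt{m(K+f)T}\big).\qedhere
\]
\end{proof}

\subsection{Lower bounds}\label{sect:lower}

The rate is optimal even when $f$ and $m$ are known.  The proof is a
standard direct sum, and it parallels the lower bound of Lee~{\em et
al.}~\cite{Lee23}.

\begin{theorem}\label{thm:lower}
Let $2\le m\le\min\{K,f+1\}$ and $n\ge f+1$.  For every algorithm there
is an instance on the $n$-vertex line, with at most $m$ labels and at
most $f$ cut edges, on which the pseudo-regret is
$\Omega(\min\{T,\sqrt{m(K+f)T}\})$.
\end{theorem}
\begin{proof}
Let $(v,q)$ be either $(\min\{m,T\},K)$ or $(\min\{f+1,T\},m)$, and let
$\tau=\lfloor T/v\rfloor\ge T/(2v)$.  Give the first $v$ vertices
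independent uniform labels in $\{1,\dots,q\}$, and give the remaining
vertices the label of vertex $v$.  In both cases at most $m$ labels
occur and there are at most $f$ cut edges.

Under label $a$, the first $q$ arms are as in Theorem~\ref{thm:mab},
with $a$ as the better arm.  Any other arms always give reward $0$, so
they cannot help the learner.  Present each of the first $v$ vertices
for $\tau$ consecutive rounds, and fill any remaining rounds
arbitrarily.

The history before a vertex is presented is independent of its label.
So Theorem~\ref{thm:mab} applies to each vertex, and the expected regret
is at least $\frac c2\min\{T,\sqrt{qvT}\}$.  The better of the two
choices of $(v,q)$ gives the claim.
\end{proof}

Next we show that the contexts must be fixed in advance.  Marinov and
Zimmert~\cite{MZ21} proved a result of the same kind for switching
bandits.

\begin{theorem}\label{thm:adaptive}
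Let $K=2$ and $n=T$.  If the contexts may depend on the past actions,
then no algorithm has pseudo-regret $\tilde O(\sqrt{(1+f)T})$ on the
line for all $f$ simultaneously.
\end{theorem}
\begin{proof}
Arm $1$ always gives reward $1/2$.  Arm $2$ is Bernoulli, with mean
$1/4$ on \emph{plain} vertices and $3/4$ on \emph{special} vertices.
The context starts at vertex $1$ and moves one step to the right after
each play of arm $2$.  Suppose that an algorithm has the stated
guarantee.  Let $B=\lceil T^{3/5}\rceil$, and let $\mathcal E$ be the
event that arm $2$ is played fewer than $B$ times.  If all vertices are
plain, then arm $2$ is played $\tilde O(\sqrt T)$ times in expectation,
so $\Pr(\mathcal E)=1-o(1)$.

Now make each of the first $B$ vertices special independently with
probability $\pi=T^{-1/3}$.  The first $B$ rewards of arm $2$ become
independent Bernoulli variables of mean $1/4+\pi/2$.  Their
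Kullback--Leibler divergence from the plain case is $O(B\pi^2)=o(1)$.
Together with the coins of the algorithm, they determine $\mathcal E$.
By Pinsker's inequality, we still have $\Pr(\mathcal E)=1-o(1)$.

Before the $B$th play of arm $2$, the current vertex is special with
probability $\pi$, given the history and the current action.  So each
such play of arm $1$ costs $\pi/4$ in expectation.  The expected regret
is thus at least $\frac\pi4(T-B)\Pr(\mathcal E)=\Omega(T^{2/3})$.  On
the other hand, $\E f\le2\pi B=O(T^{4/15})$.  The guarantee and Jensen's
inequality then bound the expected regret by $\tilde O(T^{19/30})$, a
contradiction.
\end{proof}

\section{General graphs}\label{sect:general}

We use the same two reductions as~\cite{FP23}.  Neither of them changes
$m$.

\subsection{From trees to line graphs}

\begin{lemma}[\cite{HLP08}]\label{lem:spine}
Arrange the vertices of a tree on a line, in the order of their first
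visits by a depth-first search.  Under every labeling, the line has at
most twice as many cut edges as the tree.
\end{lemma}

Applying Theorem~\ref{thm:line} to this line completes the proof of
Theorem~\ref{thm:main}.

\subsection{Random spanning trees}

For a connected graph, let $\Psi$ be the sum of the effective
resistances of the cut edges.  By Kirchhoff's theorem, an edge belongs
to a uniformly random spanning tree with probability equal to its
effective resistance.  So $\Psi$ is the expected cutsize of this tree,
and $\Psi\le\min\{f,n-1\}$.  We draw one such tree before play and run
the algorithm on it.  Theorem~\ref{thm:main} and Jensen's inequality
give the following.

\begin{corollary}\label{cor:graph}
On every connected graph, pseudo-regret $\tilde O(\sqrt{m(K+\Psi)T})$ is
achievable without knowledge of $m$ or $\Psi$.
\end{corollary}

\section{Related work}\label{sect:related}

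The closest results are of two kinds.  Some use the graph, but pay for
all $K$ arms at each cut edge.  Others exploit a small number of groups
or of best arms, but use no graph and restrict the order of the
contexts.

\subsection{Comparison to contextual and switching bandit algorithms}

Running {\tt Exp4}~\cite{ACFS02} over the policies with at most $f$
changes along the line gives regret $\tilde O(\sqrt{KfT})$, as noted
in~\cite{FP23}.  The GABA algorithms of Herbster~{\em et
al.}~\cite{HPVP21} attain this rate efficiently, with a
resistance-weighted cutsize on general graphs.  They also allow
adversarial rewards, and they count only the edges across which the
comparator changes its arm.  Our result has neither feature.  In the
model and parameters of~\cite{FP23}, Corollary~\ref{cor:graph} replaces
their product $K\Psi$ by $m(K+\Psi)$ and removes the tuning.  Our main
learner is close to theirs.  It combines specialists~\cite{FSSW97} on
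dyadic intervals with implicit exploration~\cite{Neu15}.

Piecewise-stationary bandits are the special case $n=T$ and $s_t=t$.
Here Auer, Gajane, and Ortner~\cite{AGO19} and Wei and Luo~\cite{WL21}
obtain $\tilde O(\sqrt{K(f+1)T})$ without knowing $f$.
Zhang~\cite{Zha26} recently did the same for oblivious adversarial
rewards.  We take from these works the idea of random tests at many time
scales, followed by restarts.  The separation of main rounds from test
rounds, and restarting once the tests have beaten the main learner by
enough, also appear in~\cite{Zha26}.  These bounds do not improve with
$m$, and they do not cover other orders of the contexts.

\subsection{Comparison to results for few groups or few best arms}

In the context-lumpable bandits of Lee~{\em et al.}~\cite{Lee23}, there
are $n$ contexts in $r$ hidden groups, and the contexts are drawn i.i.d.
They prove a regret bound of $\tilde O(\sqrt{r^3(n+K)T})$.  Lu and
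Zhang~\cite{LZ26} improve it to the optimal $\tilde O(\sqrt{r(n+K)T})$,
for known $r$.  If we place the contexts on a line in any order, then
$f<n$ and $m\le r$.  So for bounded rewards, Theorem~\ref{thm:main}
extends their rate to arbitrary context sequences and unknown $r$.  It
also replaces $r$ by $m$, and $n$ by the cutsize.

Both papers test random arms at several accuracies in order to build a
shared candidate set, and~\cite{LZ26} stops a test when the arm falls
behind a baseline.  We use these ideas too.  They select candidates by
evaluating an arm on all contexts, which relies on the contexts coming
back.  The urn of Lemma~\ref{lem:growth} replaces this step, and
Lemma~\ref{lem:any} removes the need to know the number of groups.

Azizi~{\em et al.}~\cite{Azi22} study piecewise-stationary bandits with
$f$ segments, where the comparator uses $m$ arms.  For known $f$ and
$m$, they obtain regret $\tilde O(T(m^4K/f)^{1/3}+m\sqrt{mfT})$, and
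they leave open the gap to the lower bound $\sqrt{mfT}$.  They get
sharper bounds when the segment boundaries are known and the best arms
can be identified within each segment.  Theorems~\ref{thm:main}
and~\ref{thm:lower} determine the rate without these assumptions in the
realizable case, where the $m$ arms include a best arm of every segment.
We do not treat their agnostic case.

\subsection{Other related work}

Tracking a small recurring set of actions is known as long-term memory
in online learning; see Bousquet and Warmuth~\cite{BW02} for full
information and Zheng~{\em et al.}~\cite{ZLDW19} for sparse bandits.
Sampling a small set and reinforcing the elements that improve on it is
reminiscent of Clarkson's algorithm for linear programming~\cite{Cla95}.

\end{document}
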